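# On the number of oscillators a quantum linear system needs to shape a single photon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to determine the cost of single-photon pulse shaping when the required all-pass transfer function is unstable. We assume that the input pulse starts at a finite time, that its power spectrum has tails $\beta|\omega|^{-p}$, and that the target differs from it by a rational all-pass factor whose unstable poles have least real part $\sigma$. The shaper is any stable time-invariant quantum linear system with $n$ oscillators, passive or active, with any number of auxiliary vacuum channels. The target may be delayed, and success means finding exactly one photon in the target mode. We prove that the least error is asymptotic to
$$\frac{4\beta}{p-1}\Big(\frac{(p-1)\log n}{2\pi\sigma n}\Big)^{p-1},$$
and that cascades of cavities attain this asymptotic value. In particular, time reversal of an exponential photon has least error asymptotic to $2\log n/(\pi^2n)$. The lower bound rests on an inequality that limits the storage capacity of an active system in terms of its noise. We also find the exact optimal fidelity for passive time reversal of any nonnegative nonincreasing pulse at a prescribed delay, with no limit on $n$.

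## I. Introduction

Control and filtering problems often call for the inverse of a system that has no stable causal inverse. The usual remedy is to accept a delay and approximate. Two costs then compete. The delay must be long enough to cover the anticausal tail of the inverse, but a long delay takes many states to reproduce, as its Hankel singular values show [1].

*Quantum linear systems* are networks of open harmonic oscillators driven by boson fields [2], [3]. Zhang and James [3] determined their response to single photons. A passive system produces a single photon with a filtered pulse shape. An active system, such as a parametric amplifier, produces a more complicated *photon-Gaussian* state. Extending work of Milburn [4], they also showed that a pulse $\nu$ can be converted exactly into a pulse $\mu$ by a passive system when $u[s]=\mu[s]/\nu[s]$ is rational, all-pass and *stable* [3, Theorem 6].

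Stability fails in two basic tasks. One is to undo the distortion caused by a cavity. The other is to convert the decaying pulse emitted by a cavity into the rising pulse that a second cavity absorbs. The second obstacle is usually avoided with time-dependent couplings [5], but static schemes have recently attracted attention. Kuang et al. [6] imprint the time-reversing phase by waveguide dispersion and evaluate the transfer numerically. Diekmann et al. [7] redesign the emitter and receiver, and observe numerically an error inversely proportional to the number of coupling points. For a different objective, the worst-case reflection of a passive multiresonator interface, Churilov [8] finds the infinite-order limit and an upper bound on the rate of approach. Delay-bandwidth limits are well known for passive structures [9], and Tsang [10] showed for a single resonator that exceeding such a limit adds noise. As far as we know, the optimal error of a finite shaper has not been determined, nor whether active elements can reduce it.

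This paper asks how many oscillators pulse shaping takes when $u$ is unstable. Let $E_n$ be the least probability of failing to find exactly one photon in the delayed target mode, over all delays and all stable quantum linear systems with at most $n$ oscillators. Suppose that $\nu$ vanishes for $t<0$, that $|\nu[i\omega]|^2/2\pi\sim\beta|\omega|^{-p}$, and that $u$ is rational and all-pass, with unstable poles of least real part $\sigma$. Our main result, Theorem 2, is
$$E_n\sim\frac{4\beta}{p-1}\left(\frac{(p-1)\log n}{2\pi\sigma n}\right)^{p-1}.\tag{1}$$
Cascades of cavities achieve (1), so amplifiers, squeezers and extra channels improve neither the rate nor the constant. The lower bound uses Theorem 1, which says that the total gain with which any system carries past modes to future modes is at most $n$ plus the number of noise photons that it adds.

We also treat a prescribed delay $T$ with no limit on $n$ (Theorem 3). For the pulse $\sqrt{2\gamma}e^{-\gamma t}$, the optimal passive time-reversal fidelity is exactly $(1-e^{-2\gamma T})^2$. It is approached by a frequency comb of cavities with the central tooth removed. No active system does better when $\gamma T\ge4$.

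*Notation.* As in [3], $*$ denotes conjugation or adjoint, $\#$ its entrywise version, and $\dagger$ the conjugate transpose. We write $\breve x=[x^T\ x^\dagger]^T$, $\Delta(U,V)=\begin{bmatrix}U&V\\V^\#&U^\#\end{bmatrix}$, $J=\mathrm{diag}(I,-I)$ and $X^\flat=JX^\dagger J$. The two-sided Laplace transform of $f(t)$ is $f[s]$. Inner products are antilinear in the first argument. Hardy spaces and Blaschke products refer to the half-plane $\mathrm{Re}\,s>0$, and standard facts about them can be found in [11]. Logarithms are natural.

## II. Quantum Linear Systems

This section recalls the model of [3] and defines the shaping fidelity.

### A. Dynamics

A system $G$ with $n$ oscillators and $m$ channels obeys
$$\dot{\breve a}=A\breve a+BS\breve b,\qquad \breve b_{out}=C\breve a+S\breve b.\tag{2}$$
Here $S=\Delta(S_-,0)$ with $S_-$ unitary, $C=\Delta(C_-,C_+)$, $B=-C^\flat$, and $A=-\frac12C^\flat C-iJ\Delta(\Omega_-,\Omega_+)$ with $\Omega_-=\Omega_-^\dagger$ and $\Omega_+=\Omega_+^T$. We always assume that $A$ is Hurwitz. The system is *passive* if $C_+=0$ and $\Omega_+=0$.

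A cavity with damping rate $\kappa$ and detuning $\omega_0$ is passive, with transfer function
$$\frac{s-\kappa/2+i\omega_0}{s+\kappa/2+i\omega_0}.\tag{3}$$
Hence every Blaschke product of degree $n$ is realized by a cascade of $n$ cavities and a phase shift.

### B. Steady-state input-output relations

In steady state, $b_{out}=g_{G^-}*b+g_{G^+}*b^\#$. The impulse responses are causal, and their transforms $\Xi_{G^\pm}[s]$ are bounded for $\mathrm{Re}\,s\geq0$. On $L^2(\mathbb R,\mathbb C^m)$ define
$$K_-x=g_{G^-}*x,\qquad K_+x=g_{G^+}*x^\#.$$
The map $K_+$ is antilinear, and its adjoint is defined by $\langle x,K_+^*y\rangle=\langle y,K_+x\rangle$. We use two properties.

First, the flat-unitary relation [3, Proposition 1] gives $\Xi_{G^-}\Xi_{G^-}^\dagger-\Xi_{G^+}\Xi_{G^+}^\dagger=I$ on the imaginary axis. Therefore
$$\|K_-^*y\|^2=\|y\|^2+N(y),\qquad N(y):=\|K_+^*y\|^2.\tag{4}$$
For $\|y\|=1$, $N(y)$ is the mean number of photons in the output mode $y$ when the input is vacuum.

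Second, suppose that $x$ is supported in $t\le0$. The restriction of $(K_-+K_+)x$ to $t>0$ is then determined, real-linearly, by the state of (2) at time zero, with (2) read as a classical equation. This state is a doubled-up vector, so it lies in a space of real dimension $2n$.

Scalar pulses will be identified with pulses in channel 1. Put
$$g[s]=\big(\Xi_{G^-}[s]\big)_{11},\qquad R(\omega)=\big(\Xi_{G^+}[i\omega]\Xi_{G^+}[i\omega]^\dagger\big)_{11}.$$
Then $|g[i\omega]|^2\le1+R(\omega)$, and for scalar $x,y$,
$$\langle y,K_-x\rangle=\frac1{2\pi}\int y[i\omega]^*g[i\omega]x[i\omega]\,d\omega,\qquad N(y)=\frac1{2\pi}\int|y[i\omega]|^2R(\omega)\,d\omega.\tag{5}$$

### C. Photon states and shaping fidelity

Write $B(f)=\int f(t)^\dagger b(t)\,dt$, with adjoint $B^*(f)$. Let $\nu$ and $\mu$ be normalized scalar pulses. The input state is $|\Psi\rangle=B^*(\nu)|0\rangle$, which has one photon in channel 1 and vacuum in the other channels. Given a delay $T\in\mathbb R$, put $y(t)=\mu(t-T)$. The target mode has annihilation operator
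$$c=\int y(t)^*b_{out,1}(t)\,dt=B(f)+B^*(h),\qquad f=K_-^*y,\quad h=K_+^*y.$$
By (4), $[c,c^*]=1$.

**Definition 1.** The *shaping fidelity* $F=F(G,T)$ is the probability that $c^*c=1$ in the state $|\Psi\rangle$. The number $E_n$ is the infimum of $1-F$ over $T\in\mathbb R$ and all systems with at most $n$ oscillators and any number of channels. The number $E_n^{cav}$ is the same infimum over cascades of at most $n$ cavities.

We call $\alpha=\langle f,\nu\rangle=\langle y,K_-\nu\rangle$ the *gain*, $N=\|h\|^2$ the *noise*, and
$$D=1+N-|\alpha|$$
the *defect*. Since $|\alpha|\le\sqrt{1+N}$, we have $0\le N\le2D$. For a passive system, $N=0$ and $F=|\alpha|^2$.

*Remark 1.* Definition 1 is generous to active systems. It examines one mode of the photon-Gaussian output and ignores noise in all other modes. Our lower bounds on the error therefore hold for any stricter success criterion.

## III. Gain, Noise and Storage

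An active system can raise its gain at the price of noise. This section bounds the effect of that trade on fidelity and on storage.

### A. Fidelity in terms of gain and noise

**Lemma 1.** For every system and every delay,
$$F\le|\alpha|^2\left(1-\tfrac92N+\tfrac{27}4N^2\right)+2N,\tag{6}$$
$$\sqrt{1-F}\ge e^{-3/2}\left[1-(1+3N)e^{-3N}\right].\tag{7}$$
Consequently, along any sequence with $F\to1$,
$$1-F\ge(2-o(1))D+\left(\tfrac12-o(1)\right)N.\tag{8}$$

*Proof.* Let $\Pi_j$ project onto $c^*c=j$. We have $\sqrt F=\|c\,\Pi_1\Psi\|=\|\Pi_0c\Psi\|$ and $\Pi_0c^*=0$. Thus $F\le\|c\Psi-c^*\Psi'\|^2$ for every finite-particle vector $\Psi'$. The choice $\Psi'=\lambda B^*(h)|0\rangle$ gives
$$c\Psi-c^*\Psi'=(\alpha-\lambda N)|0\rangle+B^*(h)B^*(\nu-\lambda f)|0\rangle.$$
Hence
$$F\le|\alpha-\lambda N|^2+2N\left(1-2\,\mathrm{Re}(\lambda\alpha^*)+|\lambda|^2(1+N)\right).$$
Taking $\lambda=3\alpha/2$ proves (6).

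For (7), put $v=zf-z^*h$ and $q=\|v\|^2$. Then
$$\langle\Psi|e^{zc^*-z^*c}|\Psi\rangle=\left(1-|\langle\nu,v\rangle|^2\right)e^{-q/2}\ge(1-q)e^{-q/2}.$$
The mean of $q$ over the circle $|z|^2=3$ is $3(1+2N)$. Choose $z$ on this circle with $q\ge3(1+2N)$. Since $(1-q)e^{-q/2}$ increases for $q\ge3$, the expectation is at least $-2(1+3N)e^{-3/2-3N}$. In the state $|1\rangle$ of the mode $c$, the same unitary has expectation $-2e^{-3/2}$. The reduced state of the mode is within $2\sqrt{1-F}$ of $|1\rangle\langle1|$ in trace norm, which proves (7).

If $F\to1$, then $N\to0$ by (7). Next, $|\alpha|\to1$ by (6) and $|\alpha|^2\le1+N$, so $D\to0$. Inequality (6) now gives
$$1-F\ge1-|\alpha|^2+\left(\tfrac52-o(1)\right)N.$$
Finally, $1-|\alpha|^2=2(D-N)-(D-N)^2\ge2D-2N-D^2$. This proves (8). ∎

### B. The storage inequality

Call a family $(x_j)$ *contractive* if $\|\sum_jv_jx_j\|^2\le\sum_j|v_j|^2$ for all finitely supported coefficient sequences. The image of an orthonormal family under a linear contraction is contractive.

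**Theorem 1.** Let $G$ have $n$ oscillators. Let $x_1,\dots,x_M$ and $y_1,\dots,y_M$ be contractive families in $L^2(\mathbb R,\mathbb C^m)$, supported in $t\le0$ and $t\ge0$ respectively. Then
$$\sum_{j=1}^M|\langle y_j,K_-x_j\rangle|\le n+\sum_{j=1}^MN(y_j).\tag{9}$$

*Proof.* For $v\in\mathbb C^M$ put $Yv=\sum_jv_jy_j$, and let $\Gamma_\pm v$ be the restriction of $K_\pm^*Yv$ to $t<0$. The map $\Gamma_-$ is linear and $\Gamma_+$ is antilinear. For $\|v\|=1$, (4) gives
$$N(Yv)\ge\|\Gamma_+v\|^2,\qquad N(Yv)\ge\|\Gamma_-v\|^2-1.\tag{10}$$
For $x$ supported in $t\le0$,
$$\mathrm{Re}\langle x,(\Gamma_-+\Gamma_+)v\rangle=\mathrm{Re}\langle Yv,(K_-+K_+)x\rangle.$$
By Section II-B, $\Gamma=\Gamma_-+\Gamma_+$ therefore has real rank at most $2n$.

Let $P$ be the orthogonal projection, for the real inner product, onto the orthogonal complement of $\ker\Gamma$. Split it into linear and antilinear parts, $P=P_-+P_+$. The map $P_-$ is the average of the projections $P$ and $v\mapsto-iP(iv)$. It is therefore Hermitian, with $0\le P_-\le I$ and complex trace at most $n$. The map $P_+$ is symmetric for the real inner product. Separating the linear and antilinear parts of $P^2=P$ and $\Gamma(I-P)=0$ gives
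$$P_+^2=P_-(I-P_-),\qquad P_-P_+=P_+(I-P_-),\qquad\Gamma_-(I-P_-)=\Gamma_+P_+.\tag{11}$$

Let $V_\lambda$ be the eigenspaces of $P_-$. Let $a_\lambda$ and $b_\lambda$ be the sums of $\|\Gamma_-v\|^2$ and $\|\Gamma_+v\|^2$ over an orthonormal basis of $V_\lambda$. These sums do not depend on the basis. By (11), $P_+$ and $\Gamma_-$ vanish on $V_0$. For $0<\lambda<1$, the map $P_+/\sqrt{\lambda(1-\lambda)}$ is an antilinear isometry of $V_\lambda$ onto $V_{1-\lambda}$, and the last identity in (11) yields
$$b_{1-\lambda}=\frac{1-\lambda}{\lambda}\,a_\lambda\qquad(0<\lambda<1).$$

For a unit vector in $V_\lambda$, combine the two inequalities (10) with weights $1-\lambda/2$ and $\lambda/2$. Now sum over an orthonormal eigenbasis of $P_-$. The trace of the Hermitian form $v\mapsto N(Yv)$ is $\sum_jN(y_j)$, so
$$\sum_jN(y_j)+\frac n2\ge\sum_\lambda\left[\left(1-\frac\lambda2\right)b_\lambda+\frac\lambda2a_\lambda\right]\ge\sum_{\lambda>0}\left[\frac{1+\lambda}2\cdot\frac{1-\lambda}\lambda+\frac\lambda2\right]a_\lambda=\sum_{\lambda>0}\frac{a_\lambda}{2\lambda}.$$
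Because $(x_j)$ is contractive, the left side of (9) is at most the trace norm of $\Gamma_-$. That norm is at most $\sum_v\|\Gamma_-v\|$, summed over the eigenbasis. Using $\|\Gamma_-v\|\le\lambda/2+\|\Gamma_-v\|^2/(2\lambda)$ for $\lambda>0$, we bound it by
$$\frac n2+\sum_{\lambda>0}\frac{a_\lambda}{2\lambda}\le n+\sum_jN(y_j).\qquad∎$$

For passive systems, (9) is the familiar bound on a Hankel operator of rank at most $n$ and norm at most one. A cascade of $n$ cavities attains it, because it stores $n$ orthonormal modes perfectly; compare [12].

*Example 1.* (Degenerate parametric amplifier) For the amplifier of [3, Example 2], $n=1$ and
$$g_{G^-}(t)=\delta(t)-\kappa e^{-\kappa t/2}\cosh(\epsilon t/2),\qquad t\ge0,\quad 0<\epsilon<\kappa.$$
Up to sign, its Hankel operator is positive, with trace
$$\int_0^\infty\kappa e^{-\kappa t}\cosh(\epsilon t)\,dt=\frac{\kappa^2}{\kappa^2-\epsilon^2}>1.$$
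Thus the noise term in (9) cannot be omitted.

## IV. Photon Shape Synthesis with $n$ Oscillators

In this section the pulses satisfy the following conditions.

**Assumptions**

1. $\nu(t)=0$ for $t<0$.
2. $\mu[i\omega]=u[i\omega]\nu[i\omega]$, where $u$ is rational and $|u[i\omega]|=1$.
3. The spectrum $w(\omega)=|\nu[i\omega]|^2/2\pi$ satisfies $|\omega|^pw(\omega)\to\beta$ as $|\omega|\to\infty$, where $\beta>0$ and $p>1$.
4. $u$ has a pole in $\mathrm{Re}\,s>0$. The least real part of such a pole is $\sigma$.

If Assumption 2 holds and Assumption 4 fails, then $u$ is a finite Blaschke product and $E_n=0$ for $n\ge\deg u$. This is the situation of [3, Theorem 6].

Define
$$\tau(W)=\frac{2\beta}{p-1}W^{1-p},\qquad T_n^\star=\frac{(p-1)\log n}{2\sigma},\qquad\tau_n=\tau\!\left(\frac{\pi n}{T_n^\star}\right).$$
By Assumption 3, $\int_{|\omega|>W}w\,d\omega\sim\tau(W)$ as $W\to\infty$. The right side of (1) is $2\tau_n$.

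### A. The cost of a short delay

For the lower bounds we may multiply $g$ by a constant of modulus one, so that $\alpha\ge0$. By (5), $D=\int wd\,d\omega$, where
$$d(\omega):=1+R-\mathrm{Re}\big(gu^*e^{i\omega T}\big)\ \ge\ \tfrac12\big|g-ue^{-i\omega T}\big|^2+\tfrac12R.\tag{12}$$
Transfer functions are evaluated at $i\omega$ here. The inequality follows from $|g|^2\le1+R$.

**Lemma 2.** There is $C_0>0$, depending only on the pulses, such that every system satisfies $D\ge C_0e^{-2\sigma\max(T,0)}$.

*Proof.* Write $u=u_1/u_2$ with finite Blaschke products having no common zero. Choose a zero $s_0$ of $u_2$ with $\mathrm{Re}\,s_0=\sigma$. By Assumption 1, $\nu[s]\in H^2$. Dividing out Blaschke factors if necessary, we obtain $\nu_0\in H^2$ with the same boundary modulus and $\nu_0[s_0]\ne0$.

For $T\ge0$, the function $(gu_2-u_1e^{-sT})\nu_0$ lies in $H^2$. Its squared norm is at most $2D$ by (12). Its value at $s_0$ has modulus $|u_1[s_0]\nu_0[s_0]|e^{-\sigma T}$. Evaluation at $s_0$ has norm $(2\sigma)^{-1/2}$, so the claim follows. For $T<0$, use $(gu_2e^{sT}-u_1)\nu_0$ instead. ∎

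### B. The cost of a long delay

A system with $n$ oscillators can delay, by a time $L$, essentially only a band of width $2\pi n/L$. The next two propositions make this precise. Their proofs are in the Appendix.

**Proposition 1.** Let $G_n$ have at most $n$ oscillators. Suppose the delays satisfy $T_n\ge L_n>0$, where $n/L_n\to\infty$. Then the defects satisfy
$$D_n\ge(1-o(1))\,\tau(\pi n/L_n).$$

**Proposition 2.** Fix $\sigma'\in(0,\sigma)$ and put $T=(p-1)\log n/(2\sigma')$. There are cascades of at most $n$ cavities whose fidelity at delay $T$ satisfies
$$1-F\le(2+o(1))\,\tau(\pi n/T).$$

### C. The optimal error

We can now prove the main result.

**Theorem 2.** Under Assumptions 1–4, as $n\to\infty$,
$$E_n\sim E_n^{cav}\sim\frac{4\beta}{p-1}\left(\frac{(p-1)\log n}{2\pi\sigma n}\right)^{p-1}.$$
Moreover, suppose that systems with at most $n$ oscillators and delays $T_n$ achieve $1-F_n\sim E_n$. Then $T_n\sim T_n^\star$, and their noise satisfies $N_n=o(E_n)$.

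*Proof.* Letting $\sigma'\uparrow\sigma$ in Proposition 2 gives $E_n\le E_n^{cav}\le(2+o(1))\tau_n$.

Take any sequence of systems and delays with $1-F_n=O(\tau_n)$. By (8), $D_n=O(\tau_n)$. Lemma 2 then gives
$$T_n\ge\frac{p-1}{2\sigma}(\log n-\log\log n)-O(1)=(1-o(1))T_n^\star.$$
Apply Proposition 1 with $L_n=(1-\varepsilon)T_n^\star$, and let $\varepsilon\downarrow0$. This gives $D_n\ge(1-o(1))\tau_n$. Hence, by (8),
$$1-F_n\ge(2-o(1))\tau_n+\left(\tfrac12-o(1)\right)N_n.\tag{13}$$
Choosing $1-F_n\le E_n+n^{-p}$ proves the asymptotic formula.

If $1-F_n\sim2\tau_n$, then (13) gives $N_n=o(\tau_n)$. If $T_n\ge(1+\varepsilon)T_n^\star$ held along a subsequence, Proposition 1 and (8) would give $1-F_n\ge(2-o(1))(1+\varepsilon)^{p-1}\tau_n$ there. This is a contradiction, so $T_n\sim T_n^\star$. ∎

Equivalently, the least number of oscillators that achieves error $\varepsilon$ satisfies
$$n(\varepsilon)\sim\frac1{2\pi\sigma}\left(\frac{4\beta}{(p-1)\varepsilon}\right)^{1/(p-1)}\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

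*Example 2.* (Transfer between identical cavities) A cavity with damping rate $2\gamma$ emits the pulse
$$\nu(t)=\sqrt{2\gamma}\,e^{-\gamma t},\qquad t\ge0.\tag{14}$$
Let $\mu(t)=\nu(-t)$. Then $F$ is the probability that an identical cavity, placed after $G$, holds exactly one photon at time $T$. Here $u[s]=(\gamma+s)/(\gamma-s)$, $\sigma=\gamma$, $p=2$ and $\beta=\gamma/\pi$. Therefore
$$E_n\sim\frac{2\log n}{\pi^2n},\qquad T_n^\star=\frac{\log n}{2\gamma}.$$

*Example 3.* (Undoing one cavity) Pass the photon (14) through the cavity (3), and ask for the original pulse back. The function $u$ is now the reciprocal of (3), whose stable realization is the noncausal inverse of [3, Lemma 1]. Since $\sigma=\kappa/2$,
$$n(\varepsilon)\sim\frac{4\gamma}{\pi^2\kappa}\,\frac{\log(1/\varepsilon)}{\varepsilon}.$$
One oscillator creates the distortion, while this many are needed to remove it to accuracy $\varepsilon$.

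## V. Time Reversal with a Prescribed Delay

We now fix $T>0$ and place no limit on the number of oscillators. The pulse $\nu$ is supported in $t\ge0$, and the target is $\mu(t)=\nu(-t)^*$. Assumptions 2–4 are not imposed. The argument for passive systems adapts Landau's method for bounding partial sums of bounded power series [13], in which the kernel is replaced by a perfect square.

**Theorem 3.**

(i) Every passive system satisfies
$$F\le F_T:=\left(\int_0^T|\nu(t)|^2dt\right)^2.$$
If $\nu$ is nonnegative and nonincreasing on $(0,\infty)$, then $F_T$ is the supremum of $F$ over cascades of cavities.

(ii) For the pulse (14), $F_T=(1-e^{-2\gamma T})^2$. This value is approached, as $M\to\infty$, by the cascade of $2M$ cavities with damping rate $2\gamma$ and detunings $2\pi j/T$, $0<|j|\le M$.

(iii) For the pulse (14) and $\gamma T\ge4$, every system, active or passive, satisfies $F\le(1-e^{-2\gamma T})^2$.

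*Proof.* Let $\nu_T=\nu1_{(0,T)}$. The gain is the value at $T$ of the convolution of $\nu*\nu$ with the causal impulse response of $g$. It is therefore unchanged when $\nu$ is replaced by $\nu_T$ in both factors. For every system,
$$\alpha=\frac1{2\pi}\int g[i\omega]\,\nu_T[i\omega]^2e^{i\omega T}d\omega.\tag{15}$$

(i) For a passive system, $|g|\le1$. Hence $|\alpha|\le\|\nu_T\|^2$, which is the stated bound.

If $\nu$ is nonnegative and nonincreasing, then $\nu_T=\int1_{(0,r)}\,\mathfrak n(dr)$ almost everywhere, for a nonzero positive measure $\mathfrak n$ on $(0,T]$. Thus
$$s\,\nu_T[s]=\int(1-e^{-sr})\,\mathfrak n(dr)$$
has positive real part for $\mathrm{Re}\,s>0$. Analytic functions with positive real part are outer, so $\nu_T[s]$ is outer. The transform $e^{-sT}\nu_T[-s]$ of $\nu_T(T-t)$ lies in $H^2$ and has the same boundary modulus as $\nu_T[s]$. It follows that
$$\Theta[s]=\frac{e^{-sT}\nu_T[-s]}{\nu_T[s]}$$
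is inner. Substituting $g=\Theta$ in (15) gives $\alpha=\|\nu_T\|^2$.

By Carathéodory's theorem [11], $\Theta$ is a locally uniform limit of finite Blaschke products. These are uniformly bounded, so they converge weak-$*$ on the imaginary axis. Since $\nu_T[i\omega]^2$ is integrable, their gains converge to $\|\nu_T\|^2$.

(ii) For (14), $\nu_T[s]=(1-e^{-(s+\gamma)T})\nu[s]$. Euler's product for $\sinh$ gives
$$\Theta[s]=\frac{\gamma+s}{\gamma-s}\cdot\frac{\sinh((\gamma-s)T/2)}{\sinh((\gamma+s)T/2)}=\prod_{j=1}^\infty\frac{(s-\gamma)^2+(2\pi j/T)^2}{(s+\gamma)^2+(2\pi j/T)^2}.$$
By (3), the partial products are the stated cascades. They converge locally uniformly, so the argument in (i) applies.

(iii) Suppose that $F>F_T$. Then $1-F<2e^{-8}$. The right side of (7) increases with $N$ and exceeds $\sqrt2e^{-4}$ at $N=1/5$, so $N<1/5$.

Apply the Cauchy–Schwarz inequality to (15). Using $|g|^2\le1+R$ and $|\nu_T[i\omega]|\le(1+e^{-4})|\mu[i\omega]|$, we obtain
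$$|\alpha|^2\le F_T+(1+e^{-4})^2N\le F_T+1.04N.$$
Now (6) gives
$$F\le(F_T+1.04N)(1-3.15N)+2N\le F_T-(3.15F_T-3.04)N\le F_T,$$
because $F_T>0.999$. This is a contradiction. ∎

*Remark 2.* Theorems 2 and 3 concern a time-invariant system placed between a given source and a given receiving mode. They do not constrain time-dependent couplings [5], or designs that change the emitted pulse itself, such as [7] and the short-distance regime of [6].

## VI. Conclusions

For pulses satisfying Assumptions 1–4, we have found the leading term of the least shaping error with $n$ oscillators, together with the optimal delay. Active elements and auxiliary channels do not improve this term. For time reversal of nonnegative nonincreasing pulses, we have also found the exact passive optimum at every positive delay. We have not determined the optimum at finite $n$, the active optimum for the pulse (14) when $\gamma T<4$, or the cost of shaping between pulses with different spectra.

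## Appendix: Proofs

*Proof of Proposition 1.* We drop the index $n$ from $T$, $L$ and $D$, and put $W=\pi n/L$, so that $W\to\infty$. Fix $\delta\in(0,1/2)$. Constants may depend on $\delta$ and the pulses, but not on the system, $n$, $L$ or $T$.

*Step 1: a filter for the low frequencies.* The spectrum $w$ may have zeros, near which the noise costs little. A causal filter removes this difficulty. Choose $W_0$ such that $w\ge\beta|\omega|^{-p}/2$ for $|\omega|>W_0$. Since $\nu[s]$ is a nonzero $H^2$ function, $\log w$ is locally integrable. Define
$$\rho[s]=u[\infty]\exp\left(\frac1{2\pi}\int_{-W_0}^{W_0}\frac{\log\min(1,w(r))}{s-ir}\,dr\right).$$
This function is analytic and bounded by one in the right half-plane. On the axis, $|\rho|^2=\min(1,w)$ for almost every $|\omega|\le W_0$, and $|\rho|=1$ for $|\omega|>W_0$. Also $\rho[i\omega]\to u[\infty]$ as $|\omega|\to\infty$. We can therefore choose $W_1\ge W_0$ and $C_1$ such that
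$$\begin{aligned}&|\rho-u|\le\delta\ \text{ and }\ w\ge(1-\delta)\beta|\omega|^{-p}&&(|\omega|>W_1),\\&|\rho|^2\le C_1w&&(|\omega|\le W_1).\end{aligned}\tag{16}$$

*Step 2: the test modes.* Choose a smooth function $\chi$, supported in $(0,1)$, with $0\le\chi\le1$ and $\|\chi\|^2\ge1-\delta$. Put
$$\varphi(\omega)=\min(1,|W/\omega|^p),\qquad\int\varphi\,d\omega=\frac{2pW}{p-1}.$$
Let $Q$ be the contraction on $L^2(\mathbb R)$ that applies the Fourier multiplier $\sqrt\varphi$ and then multiplies by $\chi(t/L)$. Let $(z_j)$ be the image under $Q$ of an orthonormal basis. Parseval's identity gives
$$\sum_j|z_j[i\omega]|^2=L\|\chi\|^2\varphi_L(\omega),\qquad\varphi_L(\omega):=\int\frac{|\chi[ir]|^2}{2\pi\|\chi\|^2}\,\varphi\!\left(\omega-\frac rL\right)dr.$$
The weight in the last integral is a rapidly decreasing probability density. Hence $\varphi_L\le1$ and $\int\varphi_L=\int\varphi$. Moreover,
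$$\varphi(\omega-r/L)\le\left(1+\frac{|r|}{LW}\right)^p\varphi(\omega).$$
Since $LW=\pi n$, it follows that $\varphi_L\le(1+o(1))\varphi$ uniformly in $\omega$.

Set $x_j(t)=z_j(t+T)$ and $y_j[s]=\rho[s]z_j[s]$. Both families are contractive. The $y_j$ are supported in $t\ge0$, and the $x_j$ are supported in $t\le0$ because $T\ge L$. Apply Theorem 1 to the first $M$ terms, use (5), and let $M\to\infty$. The limit is justified because $g$ and $R$ are bounded. We obtain
$$\int\varphi_L\left[\mathrm{Re}\big(\rho^*ge^{i\omega T}\big)-|\rho|^2R\right]d\omega\le\frac{2\pi n}{L\|\chi\|^2}\le\frac{2W}{1-\delta}.$$
With $\tilde d=1+|\rho|^2R-\mathrm{Re}(\rho^*ge^{i\omega T})$, this reads
$$\int\varphi_L\tilde d\,d\omega\ge2W\left(\frac p{p-1}-\frac1{1-\delta}\right).\tag{17}$$

*Step 3: comparison with the defect.* We have $|\rho g|\le1+|\rho|^2R/2$, so $\tilde d\le2+\frac32|\rho|^2R$. By (16) and $\int wR\,d\omega=N\le2D$, the interval $|\omega|\le W_1$ contributes at most $4W_1+3C_1D$ to the left side of (17).

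For $|\omega|>W_1$, inequality (12) gives $|g|\le1+R/2\le1+d$. Therefore
$$\tilde d\le d+\delta|g|\le(1+\delta)d+\delta.$$
In this region we also have $d\ge0$ and $\varphi\le W^pw/((1-\delta)\beta)$. Consequently,
$$2W\left(\frac p{p-1}-\frac1{1-\delta}\right)\le4W_1+3C_1D+(1+o(1))\frac{1+\delta}{1-\delta}\,\frac{W^pD}\beta+\frac{2\delta pW}{p-1}.$$
Divide by $W$, let $n\to\infty$, and then let $\delta\downarrow0$. The result is $\liminf W^{p-1}D\ge2\beta/(p-1)$, as required. ∎

*Proof of Proposition 2.* We expand the reactance of the ideal shaper in partial fractions, in the manner of Foster synthesis. We keep the low-frequency poles and compress the others by Gaussian quadrature. Positive quadrature after a Cayley transform is also used, for a different problem, in [8].

A constant phase does not affect $F$, so assume $u[0]=1$. Put
$$u_T[s]=u[s]e^{-sT},\qquad k=\lceil\sqrt n\rceil,\qquad W=\pi(n-2k)/T.$$
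Throughout, $n$ is large, and $C$ denotes constants that depend only on the pulses and $\sigma'$.

*Step 1: the reactance.* On the strip $0\le\mathrm{Re}\,s\le\sigma'$, the function $u$ has no poles, and $|u'|\le\Lambda$ for some constant $\Lambda$. Hence $|u_T[s]|\le e^{-(T-\Lambda)\mathrm{Re}\,s}$ there. Define
$$Z[s]=\frac{1-u_T[s]}{1+u_T[s]},\qquad\text{so that}\qquad Z[-s^*]=-Z[s]^*.$$
In the strip $|\mathrm{Re}\,s|\le\sigma'$, all poles of $Z$ lie on the imaginary axis. On the lines $\mathrm{Re}\,s=\pm\sigma'$, we have $Z=\pm1+O(e^{-\sigma'T})$ uniformly.

Write $u_T[i\omega]=e^{-i\theta(\omega)}$ with $\theta(0)=0$. Then $T/2\le\theta'\le2T$ and $Z[i\omega]=i\tan(\theta(\omega)/2)$. The poles $i\omega_j$ occur where $\theta$ is an odd multiple of $\pi$. They are simple and at least $\pi/T$ apart, with residues
$$r_j=2/\theta'(\omega_j)\in(0,4/T].$$
The argument of $u$ has total variation at most $2\pi\deg u$. Therefore
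$$\#\{j:|\omega_j|\le W\}\le WT/\pi+\deg u+1.\tag{18}$$

*Step 2: partial fractions.* Fix $s=i\omega$, different from zero and from the poles. Integrate $Z[z]\,s/(z(z-s))$ around rectangles with vertical sides on $\mathrm{Re}\,z=\pm\sigma'$. Place the horizontal sides at heights $Y\to\pm\infty$ satisfying $u[\infty]e^{-iYT}=1$. On these sides $u_T[x+iY]=(1+o(1))e^{-xT}$, so $Z$ is bounded and their contribution tends to zero. Since $Z[0]=0$, the residue theorem gives
$$Z[s]=\sum_jr_j\left(\frac1{s-i\omega_j}+\frac1{i\omega_j}\right)+\frac1{2\pi i}\left(\int_{\mathrm{Re}\,z=\sigma'}-\int_{\mathrm{Re}\,z=-\sigma'}\right)\frac{s\,Z[z]}{z(z-s)}\,dz,$$
with both lines oriented upward.

The constants $\pm1$ contribute zero to the line integrals, because $0$ and $s$ lie on the same side of each line. Furthermore,
$$\int\frac{|\omega|\,dr}{|\sigma'+ir|\,|\sigma'+i(r-\omega)|}\le C\log(2+|\omega|).$$
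To see this, restrict by symmetry to $|r|\le|r-\omega|$, and split the integral at $|r|=|\omega|$. We conclude that
$$\left|\tan\frac{\theta(\omega)}2-X(\omega)\right|\le Ce^{-\sigma'T}\log(2+|\omega|),\qquad X(\omega):=\sum_jr_j\left(\frac1{\omega_j-\omega}-\frac1{\omega_j}\right).\tag{19}$$

*Step 3: quadrature.* The terms of $X$ with $|\omega_j|>W$ sum to
$$\int\frac{\omega}{1-\omega x}\,\mathfrak m(dx),\qquad\mathfrak m=\sum_{|\omega_j|>W}\frac{r_j}{\omega_j^2}\,\delta_{1/\omega_j}.$$
The positive measure $\mathfrak m$ has infinite support in $[-1/W,1/W]$. By the bounds on the residues and their spacing, its mass is at most $C/W$. Gaussian quadrature [14, Section 3.4] supplies $k$ nodes $x_l$ in this interval and positive weights $m_l$ that reproduce the moments of $\mathfrak m$ through degree $2k-1$. Define
$$X_n(\omega)=\sum_{|\omega_j|\le W}r_j\left(\frac1{\omega_j-\omega}-\frac1{\omega_j}\right)+\sum_{l=1}^k\frac{m_l\,\omega}{1-\omega x_l}.$$
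Fix $\delta\in(0,1)$. Expanding $(1-\omega x)^{-1}$ through degree $2k-1$ shows that
$$|X_n(\omega)-X(\omega)|\le C\delta^{-1}(1-\delta)^{2k}\qquad(|\omega|\le(1-\delta)W).\tag{20}$$

The real rational function $X_n$ maps the upper half-plane into itself. Hence
$$g_n[s]=\frac{1-iX_n(-is)}{1+iX_n(-is)}$$
is a finite Blaschke product. By (18), its degree is at most $n-k+\deg u+1\le n$. It is thus realized by a cascade of at most $n$ cavities. This cascade does not depend on $\delta$.

*Step 4: the error.* For this cascade,
$$1-F=1-|\alpha|^2\le2\int w\left(1-\mathrm{Re}(g_nu_T^*)\right)d\omega.\tag{21}$$
We split the integral into three regions.

On $|\omega|\le(1-\delta)W$, use
$$1-\mathrm{Re}(g_nu_T^*)=\tfrac12|g_n-u_T|^2\le2\,|X_n-\tan(\theta/2)|^2.$$
Assumption 3 implies $\int w\log^2(2+|\omega|)\,d\omega<\infty$. By (19) and (20), this region contributes
$$O(e^{-2\sigma'T})+O\big(\delta^{-2}(1-\delta)^{4k}\big)=O(n^{1-p})=o(\tau(W)).$$

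On $(1-\delta)W<|\omega|\le W$, the integrand is at most $2w$. This region contributes at most
$$2\left[(1-\delta)^{1-p}-1+o(1)\right]\tau(W).$$

On $|\omega|>W$, we may replace $w$ by $\beta|\omega|^{-p}$ at a cost $o(\tau(W))$. The constant term of the integrand then contributes $\tau(W)$. In this region $X_n$ has at most $k$ poles and increases between them, so the total variation of $g_n$ is at most $2\pi(k+2)$. The total variation of $u$ is bounded. Integration by parts therefore gives
$$\left|\int_{|\omega|>W}\beta|\omega|^{-p}g_nu^*e^{i\omega T}d\omega\right|\le\frac{CkW^{-p}}T=o(\tau(W)),$$
because $k/(WT)\to0$.

Substituting the three estimates into (21), we find
$$\limsup_{n\to\infty}\frac{1-F}{\tau(W)}\le2+4\left[(1-\delta)^{1-p}-1\right].$$
Let $\delta\downarrow0$. Since $W\sim\pi n/T$, the proposition follows. ∎
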